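# reMMD: approximating arbitrarily small permutation *p*-values of the MMD test for univariate data

Claude

*Autonomous unpublished manuscript*

**Abstract**
For $n$ univariate observations and the Laplacian kernel, the maximum mean discrepancy (MMD) statistic can be evaluated in $\mathcal O(n\log n)$. Its permutation *p*-value, however, can be exponentially small, and sampling permutations then takes exponential time to find even its order of magnitude. This paper gives a deterministic algorithm that computes the *p*-value to within a factor $1+\varepsilon$ in $n^{\mathcal O(\log n)}\varepsilon^{-\mathcal O(1)}$ operations. The guarantee holds for every data set, every kernel parameter and all sample sizes, however small the *p*-value is, and the observed statistic is not rounded. Exact computation of the same *p*-value is shown to be #P-hard.

**Keywords** Two-sample testing · MMD · Permutation test · Approximate counting

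## 1 Introduction

The MMD two-sample test (Gretton et al. 2012) is usually calibrated by permutations. For univariate data and the Laplacian kernel, the `euMMD` algorithm of Bodenham and Kawahara (2023) sorts once and then evaluates each of $L$ permuted statistics by a linear-time recursion. The recursion has since been extended to variance estimation (Zhong et al. 2026) and to other kernels and dimensions (Choi et al. 2026).

The *p*-values reported by `euMMD` are truncated below at $1/(2(L+1))$, while the full permutation *p*-value $p$ can be exponentially small in $n$. Small values matter when many tests are ranked or combined, and estimating $p$ to relative error $\varepsilon$ takes on the order of $1/(\varepsilon^2p)$ random permutations. We ask whether the recursion can be applied to all permutations at once, so as to give $p$ to small *relative* error at a cost independent of $p$.

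Existing methods do not give such a guarantee. Permuting bins of observations (Domingo-Enrich et al. 2025) is fast, but changes the *p*-value. Tail extrapolation (Peschel et al. 2026) and multilevel splitting (Golikov et al. 2026) target small *p*-values, but we know of no worst-case bound for either when applied to the MMD. For general quadratic forms in binary variables, deterministic counting is available with additive error (De et al. 2014).

The closest results are the relative-error schemes for knapsack counting (Dyer 2003; Gopalan et al. 2011) and for counting paths of bounded length (Mihalák et al. 2016). They cover statistics that are sums along a lattice path, such as the difference of means and the univariate energy distance. Their key property is that partial solutions ending at the same node are totally ordered. The Laplacian recursion carries two real numbers, and which of two partial labellings is better depends on the labels still to come.

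We represent each partial labelling by a line, and prove that these exponentially many lines always have a small weighted summary. This leads to the algorithm `reMMD`, for *r*elative-*e*rror MMD. To our knowledge it is the first subexponential method with the guarantee in Table 1.

**Table 1** Cost of obtaining $p$ to relative error $\varepsilon$

| Method | Cost | Type |
|---|---|---|
| Enumeration | $\mathcal O\big(n\binom n{n_1}\big)$ | exact |
| `euMMD` with random permutations | $\mathcal O(n\log n+n/(\varepsilon^2p))$ | randomised |
| `reMMD` (proposed) | $n^{\mathcal O(\log n)}\varepsilon^{-\mathcal O(1)}$ | deterministic |

Section 2 defines $p$ and shows that computing it exactly is hard. Section 3 presents the algorithm, and Sect. 4 proves the combinatorial bound behind its running time. Costs count operations on real numbers. All implied constants are absolute, and $\mathrm{poly}(n)$ means $n^{\mathcal O(1)}$. We assume that $n$ exceeds an absolute constant, since smaller cases can be enumerated.

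## 2 Background

Let the samples have sizes $2\le n_1\le n_2$, with $n=n_1+n_2$, and let $z_1\le\dots\le z_n$ be the pooled data. Ties are allowed. Rescaling the data reduces the kernel $\exp(-\beta|x-y|)$ to $k(x,y)=e^{-|x-y|}$. We write $k_x=k(x,\cdot)$, so that $\langle k_x,k_y\rangle=k(x,y)$ in the associated Hilbert space. Put $z_0=z_1$ and $D_j=e^{-(z_j-z_{j-1})}$.

A *word* is a binary string $X$, and its *count* $|X|$ is its number of ones. A word of length $n$ and count $n_1$ splits the data into two samples, with unbiased statistic

$$\mathrm{MMD}^2(X)=\sum_{i\ne j}c(X_i,X_j)\,k(z_i,z_j).$$

Here $c(1,1)=\frac1{n_1(n_1-1)}$, $c(0,0)=\frac1{n_2(n_2-1)}$ and $c(1,0)=c(0,1)=-\frac1{n_1n_2}$. The permutation *p*-value $p$ is the fraction of the $\binom n{n_1}$ splits whose statistic is at least the observed one.

**Lemma 1** *Let $\theta=(n_1-1)/(n-2)\in[1/n,1/2]$ and $w_i=X_i-\theta$. On the set of splits, $\mathrm{MMD}^2(X)$ is an increasing affine function of*

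$$S(X)=\Big\|\sum_i w_ik_{z_i}\Big\|^2 .$$

*Proof* The differences $c(0,0)-c(1,0)$ and $c(1,1)-c(1,0)$ are positive, and their ratio is $(n_1-1)/(n_2-1)=\theta/(1-\theta)$. Hence $c(x,y)=A(x-\theta)(y-\theta)+A'$ with $A>0$. The diagonal sum $\sum_iw_i^2$ is the same for all splits. □

Some approximation is unavoidable, as shown by

**Proposition 2** *Computing $p$ from the observed split and rational $D_2,\dots,D_n$ is #P-hard, even if $n_1=n_2$.*

*Proof* Given positive integers $a_1,\dots,a_m$ and $T\le\sum a_i$, let $N_s$ be the number of $s$-element subsets with sum at least $T$. Computing $N_s$ is #P-hard, since summing over $s$ solves knapsack counting (Dyer and Frieze 1988). Put $M=1+\sum a_i$ and

$$c_i=a_i+M\quad(i\le m),\qquad c_{m+1}=T+sM-\tfrac12,\qquad c_{m+2}=\tfrac14 .$$

Take $n=100(m+2)^2$ points and select $m+2$ disjoint adjacent pairs. The gap inside pair $i$ has $D=c_i/C$, where $C=1+\max c_i$. Every other gap has $D=1/(100Cn^2)$.

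Let $A$ be the set of pairs whose two labels agree. Then $CS(X)$ is a constant plus $\sum_{i\in A}c_i$, up to an error of $1/100$. Choose an observed split with $A=\{m+1,m+2\}$. Every other set has a sum differing from the observed one by at least $1/4$.

Under a uniform split, a given set $A$ has a probability $\pi_{|A|}$ that is computable in polynomial time and lies within ten per cent of $2^{-m-2}$. Whether its sum exceeds the observed one depends on the $a_i$ only when $m+1\notin A$ and $|A\cap\{1,\dots,m\}|=s$. Therefore

$$p=p_0+(\pi_s+\pi_{s+1})N_s+f,\qquad 0\le f\le\pi_2<\pi_s+\pi_{s+1},$$

where $p_0$ is computable in polynomial time. This determines $N_s$. □

## 3 Proposed algorithm: `reMMD`

For a word $X$ of any length $j\le n$, let $\varphi_X=\sum_{i\le j}w_ik_{z_i}$, $S(X)=\|\varphi_X\|^2$ and $R(X)=\varphi_X(z_j)$. Appending a letter $x$, with $w=x-\theta$ and $D=D_{j+1}$, gives a signed form of the `euMMD` recursion:

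$$S(Xx)=S(X)+2wDR(X)+w^2,\qquad R(Xx)=DR(X)+w. \tag{1}$$

We attach to $X$ the line

$$\ell_X(b)=S(X)+2bR(X)=\|\varphi_X+bk_{z_j}\|^2-b^2 .$$

The argument $b$ stands for the influence of the later labels, and its relevant values lie in $B_j=[-(n-j),\,n-j]$. If $U$ has length $r$ and $\tau$ is a word on the indices $(r,j]$, then Eq. (1) gives

$$\ell_{U\tau}(b)=\ell_U(b_\tau)+(\text{a term independent of }U),\qquad b_\tau=\sum_{r<q\le j}w_qe^{-(z_q-z_r)}+be^{-(z_j-z_r)}. \tag{2}$$

Note that $b\in B_j$ implies $b_\tau\in B_r$.

A *range* at level $j$ is a set of lines $\{\ell:\ell(b)\ge t\}$ with $b\in B_j$ and $t\in\mathbb R$. For a finite list of lines with positive weights $\nu$, define

$$\operatorname{sen}(\ell)=\frac{\nu(\ell)}{\min\{\nu(A):A\text{ a range containing }\ell\}},\qquad \mathfrak S(\nu)=\sum_\ell\operatorname{sen}(\ell).$$

The quantity $\mathfrak S(\nu)$ is the *total sensitivity* of Langberg and Schulman (2010). Their sampling argument gives

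**Lemma 3** *Let $\nu$ be a weighted list of $M$ lines and $0<\epsilon\le1/2$. There is a reweighted sublist of $\mathcal O(\mathfrak S(\nu)\epsilon^{-2}\log(2M))$ lines that preserves the weight of every range to within a factor $1\pm\epsilon$. It can be found deterministically in time polynomial in $M$ and $1/\epsilon$.*

*Proof* Draw $m$ lines independently with probabilities $\operatorname{sen}(\ell)/\mathfrak S$, and give each draw the weight $\nu(\ell)\mathfrak S/(m\operatorname{sen}(\ell))$. For a range $A$ of positive weight, the variable $\mathbf 1_A(\ell)\nu(\ell)/(\operatorname{sen}(\ell)\nu(A))$ lies in $[0,1]$ and has mean $1/\mathfrak S$. By Chernoff's bound, $A$ fails with probability at most $2\exp(-\epsilon^2m/(3\mathfrak S))$.

The ranges cut out only $\mathcal O(M^3)$ distinct sublists, so a union bound proves existence. The method of conditional expectations, applied to the exponential moments in that bound, makes the choice deterministic (Raghavan 1988). □

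We call this procedure `Thin`. The next lemma allows it to be used repeatedly.

**Lemma 4** *If $\nu^*$ has $M$ lines, and $\nu$ is within a factor $4$ of $\nu^*$ on every range, then $\mathfrak S(\nu)=\mathcal O(M^3)$.*

*Proof* Cut $B_j$ at its endpoints and at the crossings of the lines of $\nu^*$. Call *canonical* the set of all lines, and each set $\{\ell:\ell(b')>\ell^*(b')\}$ with $b'$ a cut point and $\ell^*$ a line of $\nu^*$. There are $\mathcal O(M^3)$ canonical sets, and on the two finite lists each coincides with a range.

Let $\ell$ be a line of $\nu$, and let $A=\{\ell':\ell'(b)\ge\ell(b)\}$ be a lightest range containing it. On a closed piece containing $b$, order the lines of $\nu^*$ as $\ell_1\ge\dots\ge\ell_M$. Let $q$ be the first index with $\ell_q(b)<\ell(b)$. By linearity, $\ell(b')>\ell_q(b')$ at an endpoint $b'$ of the piece. The corresponding canonical set $A'$ contains $\ell$ and satisfies $\nu^*(A')\le\nu^*(A)$. If there is no such $q$, the set of all lines has these properties.

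Thus $\operatorname{sen}(\ell)\le16\nu(\ell)/\nu(A')$, and the lines assigned to any one canonical set contribute at most $16$. □

The main work, deferred to Sect. 4, is the proof of

**Proposition 5** *Let $\mu_{j,c}$ give unit weight to $\ell_X$ for each word $X$ of length $j$ and count $c$. For all data, $\mathfrak S(\mu_{j,c})\le n^{\mathcal O(\log n)}$.*

**Algorithm 1** `reMMD`

```
Input: D_1,...,D_n; n_1; observed value t of S; 0 < ε ≤ 1
1: ε' = ε/(6n); List[0,0] = {(R,S) = (0,0) with weight 1}
2: for j = 1 to n, and c = 0 to j, do
3:     extend List[j-1,c] by the letter 0 and List[j-1,c-1] by
       the letter 1, using Eq. (1); undefined lists are empty
4:     List[j,c] = Thin(union of the two extended lists, ε')
5: end for
6: W = total weight of the entries of List[n,n_1] with S ≥ t
Output: min{1, W / ((1-ε')^n · binomial(n,n_1))}
```

**Theorem 6** *For every data set and every $\beta>0$, the output $\hat p$ of* `reMMD` *satisfies*

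$$p\le\hat p\le(1+\varepsilon)p,$$

*and it is computed in $n^{\mathcal O(\log n)}\varepsilon^{-\mathcal O(1)}$ operations.*

*Proof* By Eq. (2), a range at level $j$ pulls back to one range at level $j-1$ for each final letter. By induction, `List[j,c]` gives every range between $(1-\varepsilon')^j$ and $(1+\varepsilon')^j$ times its weight under $\mu_{j,c}$. At level $n$ the set $\{S\ge t\}$ is a range. The error bound follows from Lemma 1 and $((1+\varepsilon')/(1-\varepsilon'))^n\le1+\varepsilon$.

For the running time, apply Lemma 3 to $\mu_{j,c}$ with $\epsilon=1/2$, using only its existence statement. By Proposition 5, this gives a list $\nu^*$ of $n^{\mathcal O(\log n)}$ lines. The list passed to `Thin` is within a factor $2$ of $\mu_{j,c}$, and so within a factor $4$ of $\nu^*$. By Lemma 4 its total sensitivity is $n^{\mathcal O(\log n)}$. It has at most $2^n$ entries, so the thinned list has $n^{\mathcal O(\log n)}\varepsilon^{-2}$ entries. Each of the $\mathcal O(n^2)$ calls receives the union of two such lists. □

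**Corollary 7**

1. *Rejecting when $\hat p\le\alpha$ gives a test of level $\alpha$. It rejects whenever the full permutation test rejects at level $\alpha/(1+\varepsilon)$.*
2. *The maximum of $\mathrm{MMD}^2$ over all splits can be found exactly in $n^{\mathcal O(\log n)}$ operations.*

*Proof* The first claim follows from Theorem 6 and the validity of $p$. For the second, every stored entry belongs to an actual word, and the range $\{S\ge\max S\}$ keeps a positive weight. □

## 4 Bounding the total sensitivity

We first find two kinds of families of words with polynomial total sensitivity. A family of neither kind must contain words with opposite patterns at two nearby points, and recombining such words increases the statistic. Recombination changes the count, but $\mathcal O(\log n)$ recombinations can be chosen so that the changes cancel.

### 4.1 Depth on a block

A *block* is an interval of indices $(i,j]$, and its *context* is the word on $(0,i]$. Let $X$ have length at least $j$, and write $X'$ for its first $j$ letters. Define the *depth*

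$$d_{ij}(X)=\min_{b\in B_j}\#\big\{Y\in\{0,1\}^j:\ Y=X\text{ on }(0,i],\ |Y|=|X'|,\ \ell_Y(b)\ge\ell_{X'}(b)\big\}.$$

It lies between $1$ and $2^n$, and a minimising $b$ is called a *witness*. When the context is fixed, we identify a word on the block with its concatenation to the context. For a set $\mathcal C$ of such words, we write $\mathfrak S(\mathcal C)=\sum_{X\in\mathcal C}1/d_{ij}(X)$. Proposition 5 follows from

$$\sum_{X\in\{0,1\}^j}\frac1{d_{0j}(X)}\le n^{\mathcal O(\log n)}. \tag{3}$$

**Lemma 8** *If $i\le r\le j$, then $d_{ij}(X)\ge d_{ir}(X)\,d_{rj}(X)$.*

*Proof* Fix $b\in B_j$. At least $d_{rj}(X)$ replacements $\tau$ of the letters on $(r,j]$ preserve the count and do not lower the value at $b$. For each of them, Eq. (2) shows that at least $d_{ir}(X)$ further replacements on $(i,r]$ do the same, because $b_\tau\in B_r$. □

From now on, put $\delta=n^{-4}$ and $\Lambda=\ln(4n)$.

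### 4.2 Short blocks

The next proof charges each near-solution to a solution obtained by a simple change, an idea used for knapsack counting by Dyer (2003).

**Lemma 9** *If $z_j-z_{i+1}\le\delta$, then for every context the set of all words on $(i,j]$ has $\mathfrak S\le\mathrm{poly}(n)$.*

*Proof* Divide $B_j$ into $\mathrm{poly}(n)$ cells of length at most $\delta$. Fix a cell, a point $b_0$ in it, and a word $X$ on the block.

*Step 1: the effect of a change.* Let $Y$ have the same count as $X$. Put $g_r=z_{r+1}-z_r$ and $T_r=\sum_{q\le r}(Y_q-X_q)$, and let $T$ be the step function equal to $T_r$ on $(z_r,z_{r+1})$. With $\varphi=\varphi_X+bk_{z_j}$, integration by parts gives

$$\ell_Y(b)-\ell_X(b)=-2\int T\varphi'+2\int T^2-\iint T(x)T(y)k(x,y)\,dx\,dy .$$

The coefficients of $\varphi$ have absolute sum at most $n$. In the formula for $\varphi'$ on $(z_r,z_{r+1})$, replace all distances within the block by zero and replace $b$ by $b_0$. Call the result $-2H_r$. Then $|H_r|\le n$ and $H_r-H_{r-1}=X_r-\theta$, and the error made is at most $(n+1)\delta$. The double integral is at most $n\delta\int|T|$. Hence, throughout the cell,

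$$\ell_Y(b)-\ell_X(b)\ge\sum_rg_r\big[2T_r(2H_r+T_r)-4n^{-3}|T_r|\big]. \tag{4}$$

A *move* swaps two letters, exchanges two adjacent runs, or does nothing. Let $\gamma\ge0$ be the largest gain that a single move from $X$ achieves throughout the cell.

Call $r$ a *peak* if $(X_r,X_{r+1})=(1,0)$ and a *valley* if $(X_r,X_{r+1})=(0,1)$. Both are called *turns*. A turn is *soft* if $g_r\le n\gamma$, and *hard* otherwise. Applying Eq. (4) to the swap of the letters at $r$ and $r+1$ shows that $H_r>1/4$ at a hard peak and $H_r<-1/4$ at a hard valley.

*Step 2: soft turns are close together.* Let $r$ and $r'>r+1$ be soft turns. There are two swaps of unequal letters between these turns. On $(z_{r+1},z_{r'})$, one has $T=1$ and the other has $T=-1$. Averaging Eq. (4) over the two swaps gives

$$\gamma\ge(z_{r'}-z_{r+1})-\mathcal O(n)(g_r+g_{r'}).$$

Let $J$ be the smallest interval of indices containing both points of every soft turn, with $J$ empty if there is none. Its points therefore span a length $\lambda=\mathcal O(n^2\gamma)$.

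*Step 3: there are few turns outside $J$.* Suppose that consecutive turns $r_1<r_2<r_3<r_4$ are all hard and that $r_1$ is a peak. The run of ones has length $c=r_3-r_2$, so $H_{r_3}-H_{r_2}=(1-\theta)c$.

If $H_{r_3}\ge-H_{r_2}$, exchange the two runs in $(r_1,r_3]$, and let $m\le c$ be the shorter of their lengths. Then $T_r\ge1$ for $r_1<r<r_3$. On $[r_1,r_3]$, the quantity $2H_r+T_r$ interpolates linearly between the successive values

$$2H_{r_1},\qquad 2H_{r_1}+(1-2\theta)m,\qquad 2H_{r_3}-(1-2\theta)m,\qquad 2H_{r_3}.$$

The third is at least $\theta c\ge1/n$, and the others exceed $1/2$. By Eq. (4) the gain is at least $g_{r_2}/n>\gamma$, a contradiction.

If $H_{r_3}<-H_{r_2}$, exchange the two runs in $(r_2,r_4]$ instead, with $m$ again the shorter length. Now $T_r\le-1$ for $r_2<r<r_4$. The four values are as above with $r_2,r_4$ in place of $r_1,r_3$, and all are at most $-1/n$. The gain is at least $g_{r_3}/n>\gamma$, again a contradiction.

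So $X$ has at most four turns on each side of $J$, and its letters outside $J$ have $\mathrm{poly}(n)$ possibilities.

*Step 4: counting.* For each word, carry out Steps 1–3 in the cell containing its witness. Group the words by this cell, their count, the interval $J$, their letters outside $J$, and $\lfloor\log_2d_{ij}\rfloor$. There are $\mathrm{poly}(n)$ groups.

Within a group $\mathcal G$, the slopes of the lines differ by at most $2n\lambda$. Let $X^0\in\mathcal G$ have the lowest line at $b_0$, and let $b$ be its witness. Every $X\in\mathcal G$ satisfies $\ell_X(b)\ge\ell_{X^0}(b)-2n\lambda\delta$. By Step 2, some move from $X$ gains at least $2n\lambda\delta$, and so produces a word counted by $d_{ij}(X^0)$. Any word is produced from $\mathcal O(n^3)$ others. Hence $|\mathcal G|=\mathcal O(n^3)\,d_{ij}(X^0)$, and $\mathfrak S(\mathcal G)=\mathcal O(n^3)$. □

### 4.3 Oriented families

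Two indices are *near* if their points are at distance at most $\Lambda$. An *orientation* of a block forbids, for each near pair in the block, one of the two patterns $(1,0)$ and $(0,1)$.

**Lemma 10** *For every context, the words obeying a given orientation of $(i,j]$ have $\mathfrak S\le\mathrm{poly}(n)$.*

*Proof* At the cost of a factor $n+1$, we restrict to the set $\mathcal C$ of such words with one fixed count. Suppose $X,Y\in\mathcal C$ have $X_r=1$ and $Y_r=0$. Then $X_q\ge Y_q$ for every $q$ near $r$. So for any set $A$ of indices containing $r$,

$$\sum_{q\in A}(X_q-Y_q)e^{-|z_q-z_r|}\ge1-ne^{-\Lambda}=\tfrac34. \tag{5}$$

For a word $\tau$ on $(r,j]$, let $\mathcal C_\tau=\{U:U\tau\in\mathcal C\}$, and call the nonempty sets of this form *nodes*. A node is determined by $r$, by $|\tau|$, and by the letters of $\tau$ near $r$. The indices of those letters are pairwise near, so their permitted patterns form a chain of at most $n+1$ members. Thus there are $\mathcal O(n^3)$ nodes.

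For each node, of size $M$ and level $r$, we construct continuous piecewise linear functions $F_1\ge\dots\ge F_M$ on $\mathbb R$. Only $\mathcal O(n^2)$ of them are distinct, each piece lies on a line of the node, and for all $b$ and $t$,

$$\#\{m:F_m(b)\ge t\}\le\#\{U\in\mathcal C_\tau:\ell_U(b)\ge t\}\le(1+\tfrac1n)^{r-i}\,\#\{m:F_m(b)\ge t\}. \tag{6}$$

At $r=i$, take the line of the context. For $r>i$, transform the functions of $\mathcal C_{0\tau}$ and $\mathcal C_{1\tau}$ by Eq. (2), merge the two lists, and sort them pointwise. Then round the ranks as in Gopalan et al. (2011). That is, replace $F_m$ by $F_{m'}$, where $m'$ is the least number not below $m$ that equals $M$ or has the form $\lceil(1+1/n)^q\rceil$ for an integer $q\ge0$. This loses a factor of at most $1+1/n$ in each count, which proves Eq. (6).

A breakpoint at a node is either inherited, or is a crossing between functions from the two different lists. Call the latter kind *new*. By Eq. (5), every line of the node whose word ends in $1$ has a greater slope than every line whose word ends in $0$. So each pair of functions from different lists crosses at most once, and a node has $\mathcal O(n^4)$ new breakpoints.

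Every breakpoint $b$ of the root $\mathcal C$ has a suffix $\tau$ for which $b_\tau$ is a new breakpoint of $\mathcal C_\tau$. Let $b,b'$ lie in an interval of length $1/2$. If two suffixes $\tau,\tau'$ on $(r,j]$ first differ at $q$, then Eqs. (2) and (5) give

$$|b_\tau-b'_{\tau'}|\ge e^{-(z_q-z_r)}\big(\tfrac34-\tfrac12\big)>0 .$$

Hence each new breakpoint accounts for at most one breakpoint of the root in that interval. It follows that the root has $\mathcal O(n^8)$ breakpoints in $B_j$.

Finally, let $d_{ij}(X)\le N<|\mathcal C|$. By Eq. (6), $\ell_X>F_{N+1}$ at the witness of $X$. The same then holds at a breakpoint or at an endpoint of $B_j$. At any one point, at most $eN$ words of $\mathcal C$ have lines strictly above $F_{N+1}$. So $\mathcal O(n^8N)$ words have depth at most $N$, a bound that is trivial when $N\ge|\mathcal C|$. Summing over $N=1,2,4,\dots,2^n$ completes the proof. □

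### 4.4 Rich classes

For a block $(i,j]$, put $u=z_{i+1}$ and $v=z_j$. For $x\in[u,v]$, define

$$G_x=k_x-\frac{\sinh(v-x)\,k_u+\sinh(x-u)\,k_v}{\sinh(v-u)},$$

with $G_x=0$ if $u=v$. The function $G_x$ vanishes outside $(u,v)$, so it is orthogonal to $k_y$ for every $y\notin(u,v)$. This is the Markov property of the Ornstein–Uhlenbeck process. For $u<v$ and $u\le x\le y\le v$, direct calculation gives

$$\langle G_x,G_y\rangle=e^{-(y-x)}\,\frac{(1-e^{-2(x-u)})(1-e^{-2(v-y)})}{1-e^{-2(v-u)}}\ge0 .$$

If $x,y\in(u+\delta,v-\delta)$ and $|x-y|\le\Lambda$, this is at least $\kappa=\delta^2/(4n)$. Put $\eta=\kappa/(100n)$.

For a word $X$ on the block, let

$$E(X)=\Big\|\sum_{i<r\le j}w_rG_{z_r}\Big\|^2,\qquad V(X)=\sum_{i<r\le j}w_r(k_{z_r}-G_{z_r}).$$

Then $E(X)\le n^2$, and $V(X)$ is a vector of norm at most $n$ in the span of $k_u$ and $k_v$.

Fix a context. Partition the words on the block into *classes* according to four quantities:

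- the count;
- $\lfloor E/\eta\rfloor$;
- the cell containing $V$, in a grid whose cells have diameter $\eta/n$;
- $\lfloor\log_2d_{ij}\rfloor$.

There are $\mathrm{poly}(n)$ classes. Choose $c_0$ so that the bounds in Lemmas 9 and 10 are at most $n^{c_0}$, and call a class $\mathcal K$ *rich* if $\mathfrak S(\mathcal K)>4n^{3c_0}$.

**Lemma 11** *For a rich class $\mathcal K$, there are indices $r<r'$ with $\langle G_{z_r},G_{z_{r'}}\rangle\ge\kappa$ at which each of the patterns $(1,0)$ and $(0,1)$ occurs in at least $|\mathcal K|/n^2$ words.*

*Proof* Split the block into three parts: the points in $(u+\delta,v-\delta)$, and two end parts of length at most $\delta$. If the lemma fails, every near pair in the middle part has a pattern occurring in fewer than $|\mathcal K|/n^2$ words. Forbid these patterns.

At least half of $\mathcal K$ obeys the resulting orientation. Depths within a class differ by a factor of at most $2$, so these words contribute at least $\mathfrak S(\mathcal K)/4$. On the other hand, apply Lemma 8 and sum over the three parts from right to left. Lemmas 9 and 10 bound the same contribution by $n^{3c_0}$, contradicting richness. □

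**Lemma 12** *Let $\mathcal K$ be a rich class of count $c$. Let $f$ be the sum of $E$ and an affine function of the letters, with $|f|\le3\eta$ on $\mathcal K$ and $|f|\le5n^2$ on all words. Then there are nonempty sets of words $\mathcal Z^+$ and $\mathcal Z^-$, an integer $0\le m\le j-i$, and reals $y$ and $h$ with $|h|\le(j-i)/2$, such that*

$$|Z|=c\pm m\quad\text{and}\quad f(Z)\ge\pm y+\kappa/2\qquad\text{for all }Z\in\mathcal Z^\pm,$$

$$|\mathcal Z^\pm|\ge2^{\pm h}|\mathcal K|/\mathrm{poly}(n).$$

*Proof* Let $Y$ and $Y'$ be uniform on the two subsets of $\mathcal K$ given by Lemma 11. We couple them as in the proof by Gozlan et al. (2021) of the four functions theorem of Ahlswede and Daykin (1978). Letters are generated from left to right. Each word follows its own conditional law given its past, and one shared uniform variable decides both letters at each step.

Let $Z^+$ and $Z^-$ be the coordinatewise maximum and minimum of $Y$ and $Y'$. Given both pasts, $(Z_r^+,Z_r^-)$ equals $(Y_r,Y'_r)$ or $(Y'_r,Y_r)$, and the pasts determine which. Write $\operatorname{Ent}$ for entropy in bits. Since conditioning reduces entropy, the chain rule gives

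$$\operatorname{Ent}(Z^+)+\operatorname{Ent}(Z^-)\ge\operatorname{Ent}(Y)+\operatorname{Ent}(Y')\ge2\log_2(|\mathcal K|/n^2).$$

We also have $|Z^+|+|Z^-|=2c$. Expanding the quadratic $E$ gives

$$f(Z^+)+f(Z^-)=f(Y)+f(Y')+2\sum_{q:\,Y_q>Y'_q}\ \sum_{q':\,Y_{q'}<Y'_{q'}}\langle G_{z_q},G_{z_{q'}}\rangle\ge2\kappa-6\eta .$$

The pair $(|Z^+|,\ \eta\lfloor f(Z^+)/\eta\rfloor)$ takes $\mathrm{poly}(n)$ values. For one of its values, written $(c+m,\ y+\kappa)$, the two conditional entropies therefore sum to at least $2\log_2|\mathcal K|-\mathcal O(\log n)$. Let $\mathcal Z^\pm$ be the supports of $Z^\pm$ given this value.

Then $f\ge y+\kappa$ on $\mathcal Z^+$ and $f\ge-y+\kappa-7\eta$ on $\mathcal Z^-$. Moreover $|\mathcal Z^+||\mathcal Z^-|\ge|\mathcal K|^2/\mathrm{poly}(n)$, so we may take $h=\frac12\log_2(|\mathcal Z^+|/|\mathcal Z^-|)$. □

### 4.5 Proof of Proposition 5

Let $s=\lceil3\log_2n\rceil$. We cut each $X\in\{0,1\}^j$ into blocks, starting from $i_0=0$. Given $i_{a-1}$, let $i_a$ be the first later index for which the word on $(i_{a-1},i_a]$ belongs to a rich class, in the context supplied by $X$. Stop when there is no such index, or after $s$ cuts. The remaining letters form a final block, which may be empty.

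There are $n^{\mathcal O(s)}$ choices of cuts. It suffices to bound the contribution of each choice to Eq. (3) by $n^{\mathcal O(s)}$.

*Case 1: fewer than $s$ cuts.* The final word is empty or lies in a class that is not rich. The same holds for the word on each other block once its last letter is deleted, and by Lemma 8 this deletion does not increase the depth. So on each block, for every context, the possible words have $\mathfrak S\le\mathrm{poly}(n)$. Applying Lemma 8 and summing from the last block to the first gives $n^{\mathcal O(s)}$.

*Case 2: exactly $s$ cuts.* Write $X=X^1\cdots X^{s+1}$, and let $\mathcal K_a$ be the class of $X^a$. An empty final block has a class of one word, with $E$ and $V$ equal to zero. We show that

$$d_{0j}(X)\ge n^{-\mathcal O(s)}\prod_{a=1}^{s+1}|\mathcal K_a| . \tag{7}$$

Fix $b\in B_j$. The orthogonality noted in Sect. 4.4 gives, for any $Y=Y^1\cdots Y^{s+1}$,

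$$\ell_Y(b)+b^2=\sum_aE_a(Y^a)+\Big\|bk_{z_j}+\sum_aV_a(Y^a)\Big\|^2 .$$

Let $\psi=bk_{z_j}+\sum_aV_a(X^a)$, which has norm at most $n$. By convexity of the squared norm,

$$\ell_Y(b)-\ell_X(b)\ge\sum_af_a(Y^a), \tag{8}$$

where

$$f_a(Y^a)=E_a(Y^a)-E_a(X^a)+2\langle\psi,\,V_a(Y^a)-V_a(X^a)\rangle .$$

We have $|f_a|\le3\eta$ on $\mathcal K_a$ and $|f_a|\le5n^2$ everywhere. For each $a\le s$, Lemma 12 supplies $\mathcal Z_a^\pm$, $m_a$, $y_a$ and $h_a$.

As $A$ runs over the subsets of $\{1,\dots,s\}$, the pair $\big(\sum_{a\in A}m_a,\ \lfloor\sum_{a\in A}h_a\rfloor\big)$ takes at most $(n+2)^2<2^s$ values. Two subsets must share a value. Subtracting their indicator vectors gives a nonzero $\sigma\in\{-1,0,1\}^s$ with

$$\sum_a\sigma_am_a=0,\qquad\Big|\sum_a\sigma_ah_a\Big|\le1 .$$

Replacing $\sigma$ by $-\sigma$ if necessary, we also have $\sum_a\sigma_ay_a\ge0$.

Set $\sigma_{s+1}=0$, and choose each $Y^a$ freely from $\mathcal Z_a^+$, $\mathcal Z_a^-$ or $\mathcal K_a$, according as $\sigma_a$ is $1$, $-1$ or $0$. This gives at least $n^{-\mathcal O(s)}\prod_a|\mathcal K_a|$ words, all of count $|X|$. By Eq. (8), each of them satisfies

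$$\ell_Y(b)-\ell_X(b)\ge\kappa/2-3(s+1)\eta>0 .$$

Since $b$ was arbitrary, Eq. (7) follows.

For fixed earlier letters, the sum of $1/|\mathcal K_a|$ over all words $X^a$ equals the number of classes, which is $\mathrm{poly}(n)$. Summing the reciprocal of Eq. (7) from the last block to the first therefore gives $n^{\mathcal O(s)}$. This proves Eq. (3). □

**Remark 13** In the original units, suppose that the range of the data is at most $n^{-4}/\beta$, or that every gap exceeds $\ln(4n)/\beta$. Then Lemma 9 or Lemma 10 applies to all words, and `reMMD` runs in time polynomial in $n$ and $1/\varepsilon$.

## 5 Discussion

The permutation *p*-value of the univariate Laplacian MMD is #P-hard to compute, but it can be approximated deterministically, to any relative accuracy and for all data, in quasi-polynomial time. The result is theoretical. The exponents have not been optimised, and no claim is made about practical speed.

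We do not know whether a fully polynomial scheme exists in general. The logarithm in the exponent comes only from the number of blocks needed for the pigeonhole step in Sect. 4.5. A polynomial bound in Proposition 5 would make Algorithm 1 fully polynomial without any change.

Our guarantee concerns the upper tail, which is the usual rejection region of the MMD test. Bodenham and Kawahara (2023) report a two-sided value, whose limit as $L\to\infty$ is $2\min\{p,1-p\}$. Theorem 6 approximates this limit with relative error when $p\le1/2$, and with additive error otherwise. Relative error in the extreme lower tail remains open. So does the corresponding question for the Gaussian kernel, which has neither the recursion of Sect. 3 nor the Markov property of Sect. 4.4.

## References

Ahlswede, R., Daykin, D.E.: An inequality for the weights of two families of sets, their unions and intersections. Z. Wahrsch. Verw. Gebiete **43**, 183–185 (1978)

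Bodenham, D.A., Kawahara, Y.: euMMD: efficiently computing the MMD two-sample test statistic for univariate data. Stat. Comput. **33**, 110 (2023)

Choi, I., Pandey, S., Sarkar, P.: Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470 (2026)

De, A., Diakonikolas, I., Servedio, R.A.: Deterministic approximate counting for juntas of degree-2 polynomial threshold functions. In: Conference on Computational Complexity (2014)

Domingo-Enrich, C., Dwivedi, R., Mackey, L.: Cheap permutation testing. arXiv:2502.07672 (2025)

Dyer, M.: Approximate counting by dynamic programming. In: Symposium on Theory of Computing, pp. 693–699 (2003)

Dyer, M.E., Frieze, A.M.: On the complexity of computing the volume of a polyhedron. SIAM J. Comput. **17**, 967–974 (1988)

Golikov, N., Sukhov, V., Korotkevich, G., Sergushichev, A.: Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test p-values. arXiv:2607.12853 (2026)

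Gopalan, P., Klivans, A., Meka, R., et al.: An FPTAS for #Knapsack and related counting problems. In: Symposium on Foundations of Computer Science, pp. 817–826 (2011)

Gozlan, N., Roberto, C., Samson, P.-M., Tetali, P.: Transport proofs of some discrete variants of the Prékopa–Leindler inequality. Ann. Sc. Norm. Super. Pisa Cl. Sci. **22** (2021)

Gretton, A., Borgwardt, K.M., Rasch, M.J., et al.: A kernel two-sample test. J. Mach. Learn. Res. **13**, 723–773 (2012)

Langberg, M., Schulman, L.J.: Universal ε-approximators for integrals. In: Symposium on Discrete Algorithms, pp. 598–607 (2010)

Mihalák, M., Šrámek, R., Widmayer, P.: Approximately counting approximately-shortest paths in directed acyclic graphs. Theory Comput. Syst. **58**, 45–59 (2016)

Peschel, S., Boulesteix, A.-L., von Mutius, E., Müller, C.L.: permApprox: a general framework for accurate permutation p-value approximation. arXiv:2602.22975 (2026)

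Raghavan, P.: Probabilistic construction of deterministic algorithms: approximating packing integer programs. J. Comput. Syst. Sci. **37**, 130–143 (1988)

Zhong, S., Yang, Y., Gong, D., Fu, J.: Finite-sample unbiased variance of MMD under unbalanced sampling: exact estimation and quasi-linear computation. arXiv:2601.13874 (2026)
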